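# Unsourced Sparse Regression Codes achieve the Capacity of Uncoordinated Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsourced random access (U-RA) all devices share one codebook, including the devices outside the cell. The code therefore determines its own interference. We find the capacity of a cell when the users form a Poisson process in $\mathbb R^d$, with path-loss exponent $\gamma>d$ and iid quasi-static fading, and transmit without coordination or channel knowledge. Let $K_a$ be the mean number of users in the cell and $\mathsf{SNR}$ the signal-to-noise ratio at its edge. In the limit of many users and long messages, with fixed $K_a\mathsf{SNR}$, the largest sum-rate with vanishing per-user error probability is
$$\frac12\,\frac{K_a\mathsf{SNR}}{1+\frac{d}{\gamma-d}K_a\mathsf{SNR}}$$
nats per real channel use. A concatenated sparse regression code achieves it in polynomial time without knowing the gains. The converse holds for all codebooks, even if the receiver knows every gain and every identity. We also show that for long messages the largest throughput, over all fixed loads and powers and all error probabilities, is $\frac12(\gamma/d-1)$. This gives the exact maximal throughput of uncoordinated Poisson ad hoc networks. The converse rests on the monotonicity of entropy in the central limit theorem, which we extend to weakly dependent summands.

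## I. Introduction

An access point in the Internet-of-Things serves many devices that transmit rarely and cannot be scheduled. Unsourced random access (U-RA) [1] models this by giving every device the same codebook and asking the receiver only for a list of messages. Fengler, Jung and Caire [2] analysed the concatenation [3] of an inner sparse regression code (SPARC) [4] with an outer tree code. For $K_a$ users received with equal power, they found that it reaches the sum-rate $\frac12\ln(1+K_a\mathsf{SNR})$ under optimal decoding, while approximate message passing (AMP) stops at a lower algorithmic threshold. In an isolated cell, anonymity thus costs nothing.

A deployed cell is not isolated. Its users arrive with very different gains, and they are surrounded by weaker users who transmit from the same codebook and cannot all be decoded. Unequal gains were studied in [5], [6]. The difficulty lies in the converse, and the bounds of [5] include a stronger one that is restricted to codebooks with iid entries. Revealing the weak users to the receiver gives a bound that grows without limit with the power. Replacing them by Gaussian noise is not justified, because the designer of the codebook chooses their distribution. The problem is of the same kind as the Gaussian interference channel, whose capacity is known only in special regimes [7], and where non-Gaussian inputs can outperform Gaussian ones when interference is treated as noise [8].

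The standard model for such a network is a Poisson field of users with power-law path loss [9]. Its performance has been computed for particular schemes. The transmission capacity of [10] assumes that interference is treated as noise. Baccelli, El Gamal and Tse [11] allow optimal decoding but fix Gaussian point-to-point codes. The closest work is that of Zhang and Haenggi [12] on successive interference cancellation, where the value $\gamma/d-1$ nats per complex channel use appears as a bound on the throughput of that receiver. To our knowledge, no matching converse over all codes was known in this model.

Our main contribution is such a converse, together with an unsourced code that meets it. We assume long messages and transmitters that know nothing about the network realization. Theorem 1 gives the capacity of a cell at every value of $K_a\mathsf{SNR}$. Theorem 2 gives the optimal error probability at every sum-rate in the interference-limited regime. Corollary 1 gives the maximal throughput of the Poisson ad hoc network.

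The converse compares two descriptions of what happens when a small fraction of the users is removed. By the scale invariance of the Poisson field, the removal is equivalent to a known loss of power. On the other hand, the output loses the decodable messages of the removed users, and the undecodable remainder loses at least as much entropy as Gaussian noise would. The last statement is the theorem of Artstein, Ball, Barthe and Naor [13].

At positive error probability the decoded set depends on all messages, so conditioning on it destroys the independence that [13] requires. We therefore prove a version for weakly dependent summands. Its proof follows the projection arguments of [14], [15], with their variance inequality replaced by a mutual information inequality; see [16] for a related approach in the independent case. The use of reverse hypercontractivity in converses is due to [17]. Our code combines known ingredients: slotting [18], the concatenation of [2], [3], and greedy detection of users with unequal powers [19].

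## II. System model

The active users are located at the points $u_i$ of a homogeneous Poisson process in $\mathbb R^d$, and the receiver is at the origin. The power gain $g_i$ of user $i$ is proportional to $F_i|u_i|^{-\gamma}$, where $\gamma>d$. Put
$$\delta=\frac d\gamma,\qquad \chi=\frac{\delta}{1-\delta}=\frac{d}{\gamma-d}.$$
The fading variables $F_i>0$ are iid, constant over a block, and satisfy $\mathbb EF^\delta<\infty$. By the mapping theorem [9], the gains form a Poisson process on $(0,\infty)$ with
$$\mathbb E\,\#\{i:g_i\ge t\}=K_at^{-\delta},\qquad \mathbb E\sum_{g_i<t}g_i=\chi K_at^{1-\delta}\tag{1}$$
for some $K_a>0$. The *cell* is $\mathcal K=\{i:g_i\ge1\}$, so $K_a$ is its mean size. Without fading it consists of the users in a ball.

The output of $n$ real channel uses is
$$\mathbf y=\mathbf x+\mathbf z,\qquad \mathbf x=\sum_i\sigma_i\sqrt{g_i}\,\mathbf c(\omega_i,W_i),\tag{2}$$
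where $\mathbf z\sim\mathcal N(0,\mathbf I_n)$. The $\sigma_i$ are uniform random signs, the real analogue of channel phases. The messages $W_i$ are uniform on $[1:2^B]$. The *seeds* $\omega_i$ are iid with an arbitrary law and may encode an identity, a private codebook, a hopping pattern or a power level. All these variables are independent of each other and of the gains. The encoder $\mathbf c$ is arbitrary, subject to
$$\mathbb E\|\mathbf c(\omega,W)\|^2\le n\,\mathsf{SNR}.$$
By (1) and the random signs, the series in (2), ordered by decreasing gain, converges almost surely.

The decoder sees $\mathbf y$ and the side information $\mathcal G=(g_i,\sigma_i,\omega_i)_i$. For each $i\in\mathcal K$ it produces a list $\mathcal L_i$ of at most $\Lambda$ messages. The per-user error probability is
$$P_e=\frac1{K_a}\mathbb E\,\#\{i\in\mathcal K:W_i\notin\mathcal L_i\}.$$
We call any such encoder and decoder an *uncoordinated scheme*. The scheme is *unsourced* if it uses no seeds, every codeword has energy at most $n\,\mathsf{SNR}$, and the decoder sees only $\mathbf y$ and outputs one common list of at most $K_a$ messages.

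Information is measured in nats. We write
$$R=\frac{B\ln2}{n},\qquad S=K_aR,\qquad \rho=K_a\mathsf{SNR},$$
and consider sequences of schemes with
$$S,\rho\in(0,\infty)\text{ fixed},\qquad B/\ln(2\Lambda)\to\infty.\tag{3}$$
In this limit $K_a\ln(2\Lambda)=o(n)$. For unsourced schemes with $K_a\to\infty$, condition (3) asks for $B/\ln K_a\to\infty$, which also holds in the limit taken in [2]. A sequence is *reliable* if $P_e\to0$.

The threshold $1$ in the definition of $\mathcal K$ is a normalization. The cell $\{g_i\ge\theta\}$ is described by the same model with parameters
$$(K_a\theta^{-\delta},\ S\theta^{-\delta},\ \rho\,\theta^{1-\delta})\quad\text{in place of}\quad(K_a,S,\rho).\tag{4}$$

## III. Coding Construction

The construction has a slack parameter $\eta\in(0,1/12)$ and three large constants $T_0,Q,J$, where $Q$ is a power of two. The block is divided into $N_s$ slots, where $N_s$ is the power of two for which $T=K_a/N_s\in[T_0,2T_0)$. The first $\log_2N_s$ bits of a message select a slot, and the next $\log_2Q$ bits are its *tag*.

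The *outer code* maps the $B$ message bits to $LJ$ bits, where $L=\lceil(1+\eta)B/J\rceil$. For some $\zeta\in(0,\eta]$ that depends only on $\eta$, and all large $B$, there are such codes that correct any $\zeta LJ$ bit errors and are encoded and decoded in polynomial time [20]. We read the outer codeword as $L$ symbols of $J$ bits.

Each slot consists of $L$ sections of $m=\lfloor n/(N_sL)\rfloor$ channel uses. The *inner code* is a matrix $\mathbf A\in\mathbb R^{m\times Q2^J}$ with iid $\mathcal N(0,1/m)$ entries, whose columns are indexed by pairs (tag, symbol). In section $l$ of its slot, a user sends the column given by its tag and its $l$-th symbol, multiplied by $\sqrt{\hat P}$, where
$$\hat P=\frac{n\,\mathsf{SNR}}{(1+\eta)L}.$$
After division by $\sqrt{\hat P}$, the output of a section is
$$\mathbf A\mathbf s+\mathbf z',\qquad \mathbf z'\sim\mathcal N\!\left(0,\tfrac{\nu}{m}\mathbf I_m\right),\qquad \nu=\frac m{\hat P}\le\frac{(1+\eta)T}{\rho}.\tag{5}$$
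Here each user $i$ of the slot adds $\sigma_i\sqrt{g_i}$ to one entry of $\mathbf s$.

The *inner decoder* runs $\lfloor(1+4\eta)T\rfloor$ steps of orthogonal matching pursuit (OMP). Each step projects the output away from the columns chosen so far and picks the new column with the largest absolute correlation with the residual. The first column picked with a given tag determines the symbol of that tag in this section.

The *outer decoder* is applied to every tag that appears in at least $(1-\zeta)L$ sections of a slot, with missing symbols filled in arbitrarily. This yields at most $(1+4\eta)K_a/(1-\zeta)\le(1+6\eta)K_a$ messages in total. The list is then cut to length at most $K_a$.

## IV. Main Result

Our main result is that this construction is optimal among all uncoordinated schemes.

**Theorem 1.** *Consider the limit (3) and let*
$$C(\rho)=\frac12\,\frac{\rho}{1+\chi\rho}.$$

*(a) If $S<C(\rho)$, $K_a\to\infty$ and $B/\ln K_a\to\infty$, then the construction of Section III gives a reliable sequence of unsourced schemes with encoding and decoding time polynomial in $n$.*

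*(b) If $S>C(\rho)$, then no sequence of uncoordinated schemes is reliable, whether or not $K_a$ grows.*

Random access systems are often operated at a positive error probability. This cannot lift the throughput above $C(\infty)$.

**Theorem 2.** *In the limit (3), every sequence of uncoordinated schemes satisfies*
$$\limsup\,(1-P_e)S\le\frac1{2\chi}=\frac12\left(\frac\gamma d-1\right).\tag{6}$$
*Conversely, let $\epsilon\in(0,1)$ and $(1-\epsilon)S<1/(2\chi)$. For every sufficiently large $\rho$, unsourced schemes achieve $\limsup P_e\le\epsilon$ as $K_a\to\infty$ and $B/\ln K_a\to\infty$.*

Theorem 2 also applies to the ad hoc network of [10]. There the transmitters form a Poisson process of density $\lambda$, and each has its own receiver at distance $\ell$. All links have independent fading and signs. By Slivnyak's theorem [9], a typical receiver observes (2) plus its own transmitter, whose gain we normalize to be $F$. Then $K_a=\lambda v\,\mathbb EF^\delta$, where $v$ is the volume of a ball of radius $\ell$. The receiver knows all gains, signs and seeds, and outputs one message. The *throughput density* is $\lambda R$ times the probability that this message is correct.

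**Corollary 1.** *The supremum of the limiting throughput density, over all fixed $S,\rho$ and all sequences of densities and uncoordinated schemes with $B\to\infty$, is*
$$\frac{1}{2v}\left(\frac\gamma d-1\right)\frac{\sup_{\theta>0}\theta^\delta\,\mathbb P(F\ge\theta)}{\mathbb EF^\delta}.\tag{7}$$

In the plane with $\gamma=4$ and no fading, (7) equals $1/(2\pi\ell^2)$. Exponentially distributed $F$ (Rayleigh fading) multiplies this value by $\sqrt{2/(\pi e)}$.

**Remark 1.** Theorem 1 says that the minimal energy per bit at the cell edge is $E_b/N_0=\ln2/(1-2\chi S)$ for $S<1/(2\chi)$. For $d=2$ and $\gamma=4$ we have $\chi=1$, and $C(\rho)$ coincides with the large-section AMP threshold of SPARCs with flat power allocation [21]. In the isolated cell of [2], the algorithmic threshold lies below capacity. Here greedy decoding is optimal, and neither identities nor receiver side information increase the rate.

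**Remark 2.** The proofs use the exact power law (1) and the independence of the seeds from the gains. Scheduling, power control and rate adaptation based on the network realization are not covered. For finite $\rho$ and $S>C(\rho)$ we do not determine the optimal value of $P_e$.

For a random vector $\mathbf u\in\mathbb R^n$ and side information $U$, define
$$\mathcal I(\mathbf u,s\,|\,U)=I(\mathbf u;\mathbf u+\sqrt s\,\mathbf z\,|\,U),$$
where $\mathbf z$ is standard Gaussian and independent of $(\mathbf u,U)$. Suppose this quantity is finite and $\mathbb E[\|\mathbf u\|^2|U]<\infty$ almost surely. The I-MMSE relation [22] states that
$$-\frac{d}{ds}\mathcal I(\mathbf u,s|U)=\frac1{2s^2}\,\mathbb E\big\|\mathbf u-\mathbb E[\mathbf u\,|\,\mathbf u+\sqrt s\,\mathbf z,U]\big\|^2.\tag{8}$$
The right side is at most $n/(2s)$. If $\mathbb E\|\mathbf u\|^2\le nP$, the linear estimator improves this bound to $\frac n{2s}\frac P{P+s}$.

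For the signal in (2) we write $I(s)=\mathcal I(\mathbf x,s|\mathcal G)$. Given $\mathcal G$, the vector $\mathbf x$ is a convergent sum of independent vectors with summable variances, so it has a finite second moment. We bound the contribution of the users with $g_i\ge s$ by the entropy of their messages, and that of the others by their energy divided by $2s$. By (1),
$$I(s)\le n\,(S+\chi\rho/2)\,s^{-\delta}.\tag{9}$$

Both converses follow from the next theorem, which says that a high throughput forces $I(s)$ to fall quickly as the noise grows.

**Theorem 3.** *Fix $a\in(0,1)$ and an integer $r\ge2$, and put $q=(1-1/r)^{-1/\chi}$. In the limit (3), every sequence of uncoordinated schemes satisfies*
$$\frac{(1-P_e)S}{r}\le\frac{I(a)-I(qa)}{n}+o(1).\tag{10}$$

*Proof of (6) and of Theorem 1(b).* By (8), $I(a)-I(qa)\le\frac n2\ln q$. Since $r\ln q\to1/\chi$ as $r\to\infty$, inequality (10) gives (6).

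Now suppose $P_e\to0$ and take $a=1/q$. Let $\mathbf x_{\rm out}$ be the part of $\mathbf x$ sent from outside the cell, and put $I_{\rm out}(s)=\mathcal I(\mathbf x_{\rm out},s|\mathcal G)$. The chain rule gives
$$I(s)=I(W_{\mathcal K};\mathbf x+\sqrt s\,\mathbf z\,|\,\mathcal G)+I_{\rm out}(s),$$
and therefore
$$I(a)-I(1)\le H(W_{\mathcal K}|\mathbf y,\mathcal G)+I_{\rm out}(a)-I_{\rm out}(1).$$
Fano's inequality for lists, summed over the cell, bounds the first term by $K_a\ln(2\Lambda)+nSP_e=o(n)$. By (1), $\mathbb E\|\mathbf x_{\rm out}\|^2\le n\chi\rho$. So (8) and (10) yield
$$S\le\frac{r\ln q}{2}\cdot\frac{\chi\rho}{\chi\rho+1/q}.$$
As $r\to\infty$, the right side tends to $C(\rho)$. ∎

To prove Theorem 3 we need the following inequality. The case $\Delta=0$, $b\to\infty$ is the entropy monotonicity of [13].

**Theorem 4.** *Let $r\ge2$ and $\beta=1-1/r$. Let $\mathbf x_1,\dots,\mathbf x_r\in\mathbb R^n$ have finite second moments given $U$, and suppose that*
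$$I\big(\mathbf x_j;(\mathbf x_k)_{k\ne j}\,\big|\,U\big)\le\Delta\quad\text{for all }j.$$
*Put $\mathbf x=\sum_j\mathbf x_j$ and $\bar{\mathbf x}_j=\mathbf x-\mathbf x_j$. For $0<a<b$, provided the informations below are finite,*
$$\frac1r\sum_{j=1}^r\big[\mathcal I(\bar{\mathbf x}_j,\beta a|U)-\mathcal I(\bar{\mathbf x}_j,\beta b|U)\big]\le\mathcal I(\mathbf x,a|U)-\mathcal I(\mathbf x,b|U)+5\Big(1+\ln\frac ba\Big)\sqrt{n\Delta}.\tag{11}$$

*Proof.* We may assume $\Delta>0$. Fix $s\in[a,b]$ and let $\mathbf w_1,\dots,\mathbf w_r$ be iid $\mathcal N(0,\frac sr\mathbf I_n)$, independent of everything else. Put
$$\mathbf w=\sum_j\mathbf w_j,\quad\bar{\mathbf w}_j=\mathbf w-\mathbf w_j,\quad\mathbf v_j=\mathbf x_j+\mathbf w_j,\quad\mathbf v=\mathbf x+\mathbf w,\quad\bar{\mathbf v}_j=\mathbf v-\mathbf v_j.$$
Define the scores
$$\mathbf f=\frac{\mathbb E[\mathbf w|\mathbf v,U]}{s},\qquad\mathbf f_j=\frac{\mathbb E[\bar{\mathbf w}_j|\bar{\mathbf v}_j,U]}{\beta s},\qquad\mathbf f_j'=\frac{\mathbb E[\bar{\mathbf w}_j|\bar{\mathbf v}_j,\mathbf x_j,U]}{\beta s},$$
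and let
$$\Phi=\mathbb E\|\mathbf f\|^2\le\frac ns,\qquad\Phi_j=\mathbb E\|\mathbf f_j\|^2,\qquad e_j=\mathbb E\|\mathbf f_j'-\mathbf f_j\|^2=\mathbb E\|\mathbf f_j'\|^2-\Phi_j.$$
Estimating the signal is equivalent to estimating the noise, so (8) reads
$$-\frac d{ds}\mathcal I(\mathbf x,s|U)=\frac12\Big(\frac ns-\Phi\Big),\qquad-\frac d{ds}\mathcal I(\bar{\mathbf x}_j,\beta s|U)=\frac12\Big(\frac ns-\beta\Phi_j\Big).\tag{12}$$
The quantity
$$I(\mathbf x_j;\bar{\mathbf v}_j|U)=\mathcal I(\bar{\mathbf x}_j,\beta s|U)-\mathcal I(\bar{\mathbf x}_j,\beta s|\mathbf x_j,U)$$
lies in $[0,\Delta]$, and by (8) its derivative in $s$ is $-\beta e_j/2$. Hence
$$\int_a^be_j\,ds\le\frac{2\Delta}{\beta}\le4\Delta.\tag{13}$$

The vector $\mathbf f$ is a function of $(\bar{\mathbf v}_j,\mathbf x_j,\mathbf w_j,U)$, and $\mathbf w_j$ is independent of $(\bar{\mathbf w}_j,\bar{\mathbf v}_j,\mathbf x_j,U)$. Also $\mathbb E[\bar{\mathbf w}_j|\mathbf w,\mathbf x,U]=\beta\mathbf w$. These two facts give
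$$\mathbb E\langle\mathbf f,\mathbf f_j'\rangle=\frac{\mathbb E\langle\mathbf f,\bar{\mathbf w}_j\rangle}{\beta s}=\frac{\mathbb E\langle\mathbf f,\mathbf w\rangle}{s}=\Phi.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|\mathbf f-\beta\mathbf f_j\|^2\le(1-2\beta)\Phi+\beta^2\Phi_j+2\sqrt{ne_j/s}.\tag{14}$$

For independent summands, the Efron–Stein inequality would now bound $\Phi$ by the sum of the left sides of (14). To obtain a substitute, we observe $\mathbf f$ through a weak Gaussian channel
$$\mathbf t=\sqrt{\varepsilon s}\,\mathbf f+\mathbf z,$$
where $\varepsilon>0$ and $\mathbf z$ is a fresh standard Gaussian vector. Write $\mathbf v_{-j}=(\mathbf v_k)_{k\ne j}$. The chain rule gives
$$\begin{aligned}I(\mathbf f;\mathbf t|U)&=\sum_jI(\mathbf v_j;\mathbf t\,|\,\mathbf v_{<j},U)\\&\le\sum_j\big[I(\mathbf v_j;\mathbf v_{>j}|\mathbf v_{<j},U)+I(\mathbf v_j;\mathbf t\,|\,\mathbf v_{-j},U)\big]\\&\le r\Delta+\frac{\varepsilon s}2\sum_j\mathbb E\|\mathbf f-\beta\mathbf f_j\|^2.\end{aligned}\tag{15}$$
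In the last step, the first terms are bounded by data processing. For the second terms, $\mathbf f_j$ is a function of $(\mathbf v_{-j},U)$ and can be subtracted, and a Gaussian channel with unit noise carries at most half its input energy.

In the other direction, the I-MMSE relation and the monotonicity of the MMSE give
$$I(\mathbf f;\mathbf t|U)\ge\frac{\varepsilon s}2\Big(\Phi-\mathbb E\big\|\mathbb E[\mathbf f|\mathbf t,U]\big\|^2\Big).$$
Here $\mathbb E[\mathbf f|\mathbf t,U]=\mathbb E[\mathbf w|\mathbf t,U]/s$. A distribution with mean $\boldsymbol\mu$ has divergence at least $\|\boldsymbol\mu\|^2/(2s)$ from $\mathcal N(0,s\mathbf I_n)$. Therefore
$$\mathbb E\big\|\mathbb E[\mathbf f|\mathbf t,U]\big\|^2\le\frac2sI(\mathbf w;\mathbf t|U)\le\frac2sI(\mathbf f;\mathbf t|U)\le\varepsilon\Phi.$$
Together with (15) this shows
$$(1-\varepsilon)\Phi\le\sum_j\mathbb E\|\mathbf f-\beta\mathbf f_j\|^2+\frac{2r\Delta}{\varepsilon s}.$$

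Insert (14) and choose $\varepsilon=\sqrt{\Delta/n}$. Since $1-r(1-2\beta)=r-1=r\beta$, we get
$$\Phi-\frac\beta r\sum_j\Phi_j\le\frac{2r+1}{r-1}\cdot\frac{\sqrt{n\Delta}}s+\frac2{r-1}\sum_j\sqrt{\frac{ne_j}s}.$$
By (13) and the Cauchy–Schwarz inequality, the integral of the right side over $[a,b]$ is at most
$$\Big(5\ln\tfrac ba+8\sqrt{\ln\tfrac ba}\Big)\sqrt{n\Delta}\le10\Big(1+\ln\tfrac ba\Big)\sqrt{n\Delta}.$$
Integrating (12) now gives (11). ∎

*Proof of Theorem 3.* Fix $\tau\in(0,1-a]$ and $b>a$.

*The decodable users.* Let $W=(W_i)_i$ and define
$$\mathcal D=\{i\in\mathcal K:\mathbb P(W_i\in\mathcal L_i\,|\,\mathcal G,W)\ge\tau\}.$$
This set depends on the messages but not on the noise. Its mean size satisfies
$$K_d:=\mathbb E|\mathcal D|\ge(1-P_e-\tau)K_a.\tag{16}$$
As $\mathcal D$ is a subset of $\mathcal K$, we have $H(\mathcal D|\mathcal G)\le\Delta:=K_a\ln2=o(n)$.

We claim that $W_{\mathcal D}$ is almost determined by the slightly less noisy output $\mathbf y'=\mathbf x+\sqrt{1-\tau}\,\mathbf z$. Borell's reverse hypercontractive inequality [23], with exponents $0$ and $\tau$, states that for independent standard Gaussian vectors $\mathbf z,\mathbf z'$ and any measurable set $E$,
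$$\mathbb E\ln\mathbb P\big(\sqrt{1-\tau}\,\mathbf z+\sqrt\tau\,\mathbf z'\in E\,\big|\,\mathbf z\big)\ge\tau^{-1}\ln\mathbb P(\mathbf z\in E).$$
Let $\phi_i(w)$ be the probability, given $(\mathbf y',\mathcal G)$, that the decoder puts $w$ on the list $\mathcal L_i$ when its input is $\mathbf y'+\sqrt\tau\,\mathbf z'$. Then $\sum_w\phi_i(w)\le\Lambda$. For $i\in\mathcal D$, Borell's inequality gives $\mathbb E[\ln\phi_i(W_i)|\mathcal G,W]\ge\tau^{-1}\ln\tau$. Bounding entropy by cross-entropy, we obtain
$$H(W_{\mathcal D}|\mathcal D,\mathbf y',\mathcal G)\le\mathbb E\sum_{i\in\mathcal D}\ln\frac{\Lambda}{\phi_i(W_i)}\le K_a\Big(\ln\Lambda+\frac1\tau\ln\frac1\tau\Big)=o(n).$$
By data processing, the same bound holds at the noise variance $a\le1-\tau$.

Each message has entropy $nR$, so
$$K_anR=H(W_{\mathcal K}|\mathcal G)\le H(\mathcal D,W_{\mathcal D}|\mathcal G)+(K_a-K_d)nR.$$
Thus $H(\mathcal D,W_{\mathcal D}|\mathcal G)\ge K_dnR$. With $U=(\mathcal G,\mathcal D,W_{\mathcal D})$, the chain rule gives
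$$\begin{aligned}I(a)&=I(\mathcal D,W_{\mathcal D};\mathbf x+\sqrt a\,\mathbf z|\mathcal G)+\mathcal I(\mathbf x,a|U)\\&\ge K_dnR+\mathcal I(\mathbf x,a|U)-o(n).\end{aligned}\tag{17}$$

*Removing a group of users.* Assign every user of the network to one of $r$ groups, uniformly and independently. Include the labels in $\mathcal G$, which changes none of the quantities above. Let $\mathbf x_j$ be the signal of group $j$, and let $\bar{\mathbf x}_j=\mathbf x-\mathbf x_j$ and $\beta=1-1/r$.

The gains outside group $j$ form a Poisson process in which the mean number of points above $t$ is $\beta K_at^{-\delta}$. This is the law of the original process with all gains multiplied by $\beta^{1/\delta}$. Signs, seeds and messages are independent of the gains. Hence, for every $s>0$,
$$\mathcal I(\bar{\mathbf x}_j,\beta s|\mathcal G)=I(\beta^{1-1/\delta}s)=I(qs).\tag{18}$$

Let $W^j$ be the messages of group $j$ and $W^{-j}$ all other messages. They are independent given $\mathcal G$, so
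$$I(W^j;W^{-j}|\mathcal G,\mathcal D)\le H(\mathcal D|\mathcal G)\le\Delta.\tag{19}$$
Given $(\mathcal G,\mathcal D)$, the tuple $W_{\mathcal D}$ splits into a function $W^j_{\mathcal D}$ of $W^j$ and a function $W^{-j}_{\mathcal D}$ of $W^{-j}$. Conditioning on either or both cannot increase the mutual information in (19). In particular, $\mathbf x_1,\dots,\mathbf x_r$ and $U$ satisfy the hypothesis of Theorem 4.

Put $\bar{\mathbf y}_j=\bar{\mathbf x}_j+\sqrt{\beta a}\,\mathbf z$. On average $\beta K_d$ users of $\mathcal D$ lie outside group $j$. By (18), the chain rule and (19),
$$\begin{aligned}I(qa)&=I(\mathcal D,W_{\mathcal D}^{-j};\bar{\mathbf y}_j|\mathcal G)+I(W_{\mathcal D}^j;\bar{\mathbf y}_j|\mathcal G,\mathcal D,W_{\mathcal D}^{-j})+\mathcal I(\bar{\mathbf x}_j,\beta a|U)\\&\le\beta K_dnR+2\Delta+\mathcal I(\bar{\mathbf x}_j,\beta a|U).\end{aligned}\tag{20}$$

*Comparison.* Since the noise is independent of $U$, we have $\mathcal I(\bar{\mathbf x}_j,\beta b|U)\le\mathcal I(\bar{\mathbf x}_j,\beta b|\mathcal G)=I(qb)$. Theorem 4 and (9) therefore give
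$$\frac1r\sum_j\mathcal I(\bar{\mathbf x}_j,\beta a|U)\le\mathcal I(\mathbf x,a|U)+n(S+\chi\rho/2)\,b^{-\delta}+o(n).$$
Average (20) over $j$ and subtract it from (17). The result is
$$\frac{K_dR}r\le\frac{I(a)-I(qa)}n+(S+\chi\rho/2)\,b^{-\delta}+o(1).$$
Now use (16). Since $\tau$ can be arbitrarily small and $b$ arbitrarily large, (10) follows. ∎

It remains to analyse the construction. The first step is a guarantee for the inner decoder that holds for any dynamic range.

**Lemma 1.** *Fix $\eta\in(0,1/12)$, $\kappa_0>0$ and $h\in\mathbb N$. Consider the observation $\mathbf A\mathbf s+\mathbf z'$ in (5), with $N$ columns and a fixed vector $\mathbf s$. Suppose that $\kappa\ge\kappa_0$ and*
$$2\ln N\le(1-3\eta)^2\kappa m.\tag{21}$$
*Suppose also that at most $h$ distinct indices $j_1,j_2,\dots$ are given, with*
$$s_{j_k}^2\ge\kappa\Big(\nu+\|\mathbf s\|^2-\sum_{l<k}s_{j_l}^2\Big)\quad\text{for all }k.\tag{22}$$
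*Let $\mu=\min_k|s_{j_k}|$. Then, until it has picked all the $j_k$, OMP picks only indices $i$ with $|s_i|\ge(1-\eta)\mu$. This holds with probability tending to one as $m\to\infty$, uniformly in $\mathbf s$, $\nu>0$, $\kappa$ and $N$.*

*Proof.* By (22), the set $\mathcal B=\{i:|s_i|\ge\eta\mu\}$ has at most $h+1/(\kappa_0\eta^2)$ elements. Fix a subset $\mathcal F\subset\mathcal B$ that does not contain all the $j_k$, and let $j$ be the first one missing. By (22),
$$\xi^2:=\nu+\sum_{i\notin\mathcal F}s_i^2\le s_j^2/\kappa.$$

Let $\mathbf e$ be the residual after projecting away the columns in $\mathcal F$. Given these columns, the projections of the other columns and of the noise are independent isotropic Gaussian vectors in dimension $m-|\mathcal F|$. Hence $u=\|\mathbf e\|/\xi\to1$ in probability. Regressing the projected column $\mathbf a_i$ on $\mathbf e$ gives
$$\frac{\langle\mathbf a_i,\mathbf e\rangle}{u^2}=s_i+\frac{\xi\,\psi_i}{u\sqrt m},\qquad i\notin\mathcal F,$$
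where each $\psi_i$ is centered Gaussian with variance at most one.

By (21) and a union bound, with probability tending to one all the error terms are at most $(1-2\eta)|s_j|$ in absolute value. Since $\mathcal B$ is bounded in size, those with $i\in\mathcal B$ are even at most $\eta|s_j|/2$. On this event, index $j$ scores at least $(1-\eta/2)|s_j|$, and every index outside $\mathcal B$ scores at most $(1-\eta)|s_j|$. So the next index $i$ lies in $\mathcal B$ and satisfies $|s_i|\ge(1-\eta)|s_j|$. A union bound over the boundedly many sets $\mathcal F$ and induction on the steps complete the proof. ∎

*Proof of Theorem 1(a) and of the second part of Theorem 2.* Write $C=C(\rho)$. Choose $\eta$ so small that
$$(1+\eta)(1+2\eta)S<(1-3\eta)^2C,$$
and put $\kappa=2C/((1+2\eta)T)$. As $B\to\infty$,
$$\frac n{N_sL}=(1+o(1))\frac{TJ\ln2}{(1+\eta)S}.$$
So for given $T_0$ and $Q$, condition (21) holds with $N=Q2^J$ once $J$ is large, and $m$ grows with $J$.

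Fix a slot and a section. The gains in the slot obey (1) with $T$ in place of $K_a$. For small constants $g_0,c_0>0$, consider the following events.

1. Every user $i$ of the slot with $g_i\ge1$ satisfies $\sum_{g_k\le g_i}g_k\le(1+\eta)\chi Tg_i$, where the sum runs over the slot.
2. At most $(1+4\eta)T$ users of the slot have gain at least $1-3\eta$.
3. The users of the slot with gain at least $g_0$ have distinct tags.
4. The contribution to $\mathbf s$ of the users with gain below $g_0$ has norm at most $c_0$.

Given a user with gain $g\ge1$, the sum $\sum_{g_k<g}g_k/g$ is a Poisson sum of terms in $[0,1]$ with mean $\chi Tg^{-\delta}\le\chi T$. The Chernoff bound and the Campbell–Mecke formula [9] show that event 1 fails with probability at most $Te^{-cT}$ for large $T$, where $c=c(\eta,\chi)>0$. The count in event 2 is Poisson with mean at most $T/(1-3\eta)<(1+4\eta)T$. Thus the probability of both events tends to one as $T_0\to\infty$.

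The squared norm in event 4 has mean $\chi Tg_0^{1-\delta}$ because of the random signs, so this event becomes likely as $g_0\to0$. Event 3 then becomes likely as $Q\to\infty$. None of these estimates depends on $J$.

Since $2C(1/\rho+\chi)=1$, event 1 and (5) give, for each user of the cell in this slot,
$$\kappa\Big(\nu+\sum_{g_k\le g_i}g_k\Big)\le\frac{1+\eta}{1+2\eta}\,g_i.$$
We may assume $\kappa\le1$. The square roots of the two sides of (22) are then 1-Lipschitz in $\mathbf s$. Hence, if $c_0$ is small in terms of $\eta$, events 1, 3 and 4 imply (22) for the columns of these users, ordered by decreasing gain.

For small $c_0$, every index with $|s_i|\ge(1-\eta)\mu$ belongs to a user with gain at least $1-3\eta$. By event 2, the number of OMP steps suffices to pick all such indices. So when the conclusion of Lemma 1 holds as well, every user of the cell in this slot is assigned its correct symbol.

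Call the section *good* if events 1–4 and the conclusion of Lemma 1 hold. Choosing $T_0,g_0,Q,J$ in this order, we make the probability of a bad section at most $\zeta\eta^2/2$. By Markov's inequality, a slot has more than $\zeta L$ bad sections with probability at most $\eta^2/2$. By the Cauchy–Schwarz inequality, this accounts on average for at most
$$\sqrt{(T^2+T)\,\eta^2/2}\le\eta T$$
users of the cell per slot.

In every other slot, the outer decoder recovers all messages of the cell, and these messages are distinct. Cutting the list removes at most $6\eta K_a+1$ of them. Hence $P_e\le7\eta+o(1)$ on average over $\mathbf A$.

The probability that some column has squared norm above $1+\eta$ is at most $Ne^{-m\eta^2/8}$. By (21) this is below $1/2$ for large $T_0$ and $J$. So there is a matrix for which every codeword meets the energy constraint and $P_e\le14\eta+o(1)$. Letting $\eta\to0$ slowly enough gives $P_e\to0$ with polynomial running time. This proves Theorem 1(a).

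For the second part of Theorem 2, serve only the smaller cell $\{g_i\ge\theta\}$ with $\theta^{-\delta}=1-\epsilon$. By (4), this can be done reliably if $(1-\epsilon)S<C(\rho\,\theta^{1-\delta})$, which holds for large $\rho$. ∎

*Proof of Corollary 1.* Let $p(t)$ be the success probability of the optimal decoder for an additional user with gain $t$. This function is nondecreasing. Indeed, if the gain is $t'>t$, the receiver can multiply its output by $\sqrt{t/t'}$. The gain becomes $t$, the noise decreases, and the parameter of the field becomes $K_a(t/t')^\delta<K_a$. The receiver can then simulate the missing users and noise.

Fix $\theta_0>0$ and apply this decoder to every user of the cell $\{g_i\ge\theta_0\}$, so that $\Lambda=1$. The Campbell–Mecke formula, (4) and (6) give
$$S\int_{\theta_0}^\infty p(t)\,\delta t^{-1-\delta}\,dt\le\frac1{2\chi}+o(1).$$
Let $c_F=\sup_\theta\theta^\delta\,\mathbb P(F\ge\theta)$. A half-line starting at $\theta$ has mass $\theta^{-\delta}$ under $\delta t^{-1-\delta}dt$, and it contains $F$ with probability at most $c_F\theta^{-\delta}$. The nondecreasing function $p\,\mathbf 1_{[\theta_0,\infty)}$ is a mixture of indicators of half-lines. Therefore
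$$S\,\mathbb Ep(F)\le S\,\mathbb P(F<\theta_0)+\frac{c_F}{2\chi}+o(1).$$
Letting $\theta_0\to0$ and using $\lambda R=S/(v\,\mathbb EF^\delta)$ shows that (7) is an upper bound.

For achievability, fix $\theta$, take $S\theta^{-\delta}$ slightly below $1/(2\chi)$, and take $\rho$ large. Use the construction for the cell $\{g_i\ge\theta\}$ in the limit of Theorem 1(a), but let the seed determine the slot and the tag. The analysis is unchanged, and a receiver that knows the seed can tell which decoded message is its own. Reliability and the monotonicity of $p$ imply $p(t)\to1$ for all $t>\theta$. Optimizing over $\theta$ gives (7). ∎

## V. Conclusion

We have determined the capacity of an uncoordinated cell in a Poisson field of users for long messages, and the optimal trade-off between sum-rate and error probability in the interference-limited regime. No choice of codebook improves on decoding the strong users successively and treating the others as Gaussian noise. The concatenated architecture of [2], [3] attains these limits with a greedy inner decoder, without identities or knowledge of the gains. The optimal error probability above capacity at finite $K_a\mathsf{SNR}$, and the capacity for gain distributions other than a power law, remain open.
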